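# The shape of the domain and the speed of the Proximal Point Algorithm in uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Range conditions are usually imposed on an accretive operator $A$ in order to make the proximal point algorithm PPA well-defined. We show that they also affect its speed. Let $A$ have a zero and satisfy $\overline{D(A)}\subseteq R(I+\lambda A)$ for $0<\lambda\le 1$, and let $u_n$ be the residuals of PPA with step size 1. For every $q>2$ we construct such an operator with $\|u_n\|\ge c/\sqrt{n+1}$, on a renorming of Hilbert space whose modulus of convexity has power type $q$. If $\overline{D(A)}$ is convex, this cannot happen: in every space of power type $q$ one then has $\sum n^{q/2-1}\|u_n\|^q<\infty$, and this is optimal. In $L^q$ the same summability holds for every PPA sequence of an accretive operator with a zero, without any range condition.

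**Keywords:** Accretive operators, proximal point algorithm, range condition, uniformly convex Banach spaces, rates of asymptotic regularity.

**Mathematics Subject Classification (2020):** 47H06, 47J25, 46B20

## 1 Introduction

The Proximal Point Algorithm PPA ([14, 19]) searches for a zero of an accretive operator $A$ by the iteration $x_{n+1}=J_{\gamma_nA}x_n$. Its progress is measured by the residuals $u_n=(x_n-x_{n+1})/\gamma_n\in Ax_{n+1}$. Throughout, $A$ is assumed to have a zero.

In Hilbert space one has $\sum\gamma_n^2\|u_n\|^2<\infty$, and hence $\|u_n\|=o(n^{-1/2})$ for constant step sizes (Brézis and Lions [4]). Uniformly convex spaces were treated by Bruck and Reich [6]. Kohlenbach [11] gave an explicit rate in this setting for $\gamma_n\ge\gamma>0$. It is $O(n^{-1/q})$ if the modulus of convexity has power type $q$. In general normed spaces, an exponential rate of asymptotic regularity for firmly nonexpansive mappings is due to Nicolae [17]. For the explicit Krasnoselski-Mann iteration the order $n^{-1/2}$ is known and sharp ([1, 7, 3]).

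In [11] the usual range condition is weakened, since the residual estimates there involve only the orbit and one zero. This suggests a question which we have not found in the literature: *once the iterates exist, can the range condition have any influence on how fast the residuals tend to zero?* In Hilbert space it cannot, because every monotone operator has an m-accretive extension (Minty [16]).

We show that in uniformly convex spaces it can, and we determine by how much. Let $\gamma_n=1$ and $q>2$, and consider spaces of power type $q$.

- Under the range condition of Crandall and Liggett [8] for $0<\lambda\le1$, nothing better than $\|u_n\|=O(n^{-1/2})$ is true, even for a single operator (Theorem 4). This order holds in every normed space, so uniform convexity gains nothing here.
- If in addition $\overline{D(A)}$ is convex, then $\sum n^{q/2-1}\|u_n\|^q<\infty$. This is a case of an extension of the Brézis-Lions inequality to general moduli and variable step sizes (Theorem 7), and it is optimal (Proposition 10).
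- In $L^q$ this summability needs no range condition at all. Neither does the rate $o(n^{-1/2})$ in spaces which are uniformly convex and 2-uniformly smooth (Theorem 9).

One intermediate case remains open, see Remark 12.

The general bound $O(n^{-1/2})$ serves only as a tool. It comes from Kobayashi's recursion [10], treated in the spirit of [7]. Combining approximate intermediate points with uniform convexity, as in Proposition 6, is an idea of Bruck [5]. Sums like the one above are familiar from linear Littlewood-Paley-Stein theory [13]. Firmly nonexpansive orbits in Hilbert space were recently built from a slowly shrinking mesh in [2]. There the mesh is square summable, and the purpose of our renorming is to escape this constraint.

## 2 Main Results

Let $X$ be a real normed space with modulus of convexity

$$\delta_X(\varepsilon):=\inf\left\{1-\left\|\tfrac{x+y}{2}\right\| : \|x\|,\|y\|\le1,\ \|x-y\|\ge\varepsilon\right\},\qquad 0\le\varepsilon\le2.$$

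The quotient $\delta_X(\varepsilon)/\varepsilon$ is nondecreasing ([12], Section 1.e). We say that $X$ has *power type* $q$ if $\delta_X(\varepsilon)\ge c\varepsilon^q$ for some $c>0$. This holds for $L^q$ when $2\le q<\infty$.

An operator $A\subseteq X\times X$ is *accretive* if

$$\|x-y\|\le\|x-y+\lambda(u-v)\|\quad\text{for all }(x,u),(y,v)\in A,\ \lambda>0.$$

By Kato's lemma [9] it is equivalent to ask that $\langle u-v,j\rangle\ge0$ for some $j\in J(x-y)$, where $J$ is the normalized duality mapping. The resolvent $J_{\lambda A}=(I+\lambda A)^{-1}$ is then nonexpansive on $R(I+\lambda A)$.

For $0<\Lambda\le\infty$ we compare the following conditions, each required for all real $\lambda$ with $0<\lambda\le\Lambda$:

$$(R_\Lambda)\quad\overline{D(A)}\subseteq R(I+\lambda A),\qquad\qquad(C_\Lambda)\quad\operatorname{co}D(A)\subseteq R(I+\lambda A).$$

If $\overline{D(A)}$ is convex, then $(R_\Lambda)$ implies $(C_\Lambda)$. An m-accretive operator satisfies both.

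From now on $A$ is accretive, $0\in Az$, and $(x_n)$ is a sequence with

$$(*)\qquad u_n:=\frac{x_n-x_{n+1}}{\gamma_n}\in Ax_{n+1},\qquad\gamma_n>0.$$

No range condition is assumed unless it is stated. Put

$$r_n:=\|x_n-z\|,\qquad\sigma_n:=(\gamma_0^2+\dots+\gamma_n^2)^{1/2},$$

and fix $b>0$ with $b\ge r_0$. Both $(r_n)$ and $(\|u_n\|)$ are nonincreasing (see [11]; uniform convexity is not needed for this).

For $1\le l<m$ let

$$\alpha:=\frac{\gamma_{l-1}}{\gamma_{l-1}+\gamma_{m-1}},\qquad\beta:=1-\alpha,\qquad\lambda:=\alpha\gamma_{m-1}=\beta\gamma_{l-1},$$

where the dependence on $(m,l)$ is suppressed. By $(*)$,

$$x_m=J_{\lambda A}(\alpha x_{m-1}+\beta x_m),\qquad x_l=J_{\lambda A}(\alpha x_l+\beta x_{l-1}).\tag{1}$$

Hence $d(m,l):=\|x_m-x_l\|$ satisfies Kobayashi's recursion

$$d(m,l)\le\alpha\,d(m-1,l)+\beta\,d(m,l-1).\tag{2}$$

Define $K(m,l)\in[0,1]$ for $0\le l\le m$ by $K(l,l):=0$, by $K(m,0):=1$ for $m\ge1$, and otherwise by the recursion (2) with equality.

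**Lemma 1.** $K(n+1,n)\le\gamma_n/\sigma_n$.

**Proof:** Let $\varphi_m(t):=\prod_{k<m}(1-i\gamma_kt)^{-1}$. We claim that

$$K(m,l)=\frac1\pi\int_{\mathbb R}\operatorname{Im}\big(\varphi_m(t)\overline{\varphi_l(t)}\big)\frac{dt}{t}.$$

The right-hand side vanishes for $m=l$. It satisfies the recursion, since $\varphi_{k}=(1-i\gamma_{k}t)\varphi_{k+1}$ and $\alpha\gamma_{m-1}=\beta\gamma_{l-1}$. Its values at $(m,0)$ and $(m-1,0)$ differ by $\frac{\gamma_{m-1}}{\pi}\int\operatorname{Re}\varphi_m$. This equals 1 for $m=1$. It equals 0 for $m\ge2$, because all poles of $\varphi_m$ lie in the lower half-plane. The claim follows, and it gives

$$K(n+1,n)=\frac{\gamma_n}{\pi}\int_{\mathbb R}|\varphi_{n+1}|^2\,dt\le\frac{\gamma_n}{\pi}\int_{\mathbb R}\frac{dt}{1+\sigma_n^2t^2}=\frac{\gamma_n}{\sigma_n}.$$

□

**Proposition 2.** *Let $B,L\ge0$ and suppose that $\|x_m-x_0\|\le B+L\sum_{k<m}\gamma_k$ for all $m\le n+1$. Then $\|u_n\|\le L+B/\sigma_n$. In particular, $\|u_n\|\le2b/\sigma_n$.*

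**Proof:** The function $(m,l)\mapsto\sum_{l\le k<m}\gamma_k$ satisfies (2) with equality. Induction on $m+l$ therefore yields

$$d(m,l)\le BK(m,l)+L\sum_{l\le k<m}\gamma_k\qquad(l\le m\le n+1).$$

Take $(m,l)=(n+1,n)$ and apply Lemma 1. For the last claim take $B=2b$ and $L=0$. □

We now construct a uniformly convex space in which the order of this bound is attained along a whole orbit. The domain of the operator will be a curve together with one isolated zero. The norm will be Hilbertian on short chords of the curve. At long chords the unit sphere will be flat to an order $q>2$ in the direction of motion.

Fix $2<q<3$ and $5/2<\nu<\min\{3,q+1/2\}$. Choose $c_1,c_2>0$ such that $\mu(\omega):=c_1(c_2+\omega^2)^{-\nu}$ is a probability density of variance 1, and put

$$\Phi(r):=\int_{\mathbb R}(1-\cos r\omega)\,\mu(\omega)\,d\omega,\qquad\phi:=\Phi'.$$

Since $\mu$ has a finite fourth moment, $\Phi$ is an even $C^4$-function with bounded derivatives up to order four, and $\phi'(0)=1$. Since $\mu$ is a mixture of centered Gaussians, $\phi(r)>0$ for $r>0$.

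Let $H$ be the real Sobolev space $H^\nu(\mathbb R)$ with the equivalent inner product $(\cdot,\cdot)$ whose reproducing kernel is $1-\Phi(t-s)$. Denote its norm by $|\cdot|$. There are then unit vectors $\xi(t)\in H$ with

$$(f,\xi(t))=f(t)\quad(f\in H),\qquad(\xi(s),\xi(t))=1-\Phi(t-s).$$

The curve $\xi$ is 1-Lipschitz and tends weakly to 0 as $t\to\infty$. The function $d_0(r):=|\xi(r)-\xi(0)|=\sqrt{2\Phi(r)}$, $r\ge0$, increases to $\sqrt2$, and $d_0(r)/r\to1$ as $r\to0$. So there is an $\ell>0$ with

$$\min\{1.1,\ \ell r\}\le0.9\,d_0(r)\qquad(r\ge0).\tag{3}$$

Fix an even function $\psi_0$ supported in $[-1,1]$ which equals $1-|\tau|^q$ near 0 and which, away from 0, is smooth with values in $[0,1)$. Choose $w\ge1$ so large that $d_0(w)\ge1$ and $(1.1\operatorname{Lip}\psi_0+0.3)/w\le\ell$. Put

$$\psi(\tau):=\psi_0(\tau/w),\qquad\rho(\tau):=1+\tfrac1{10}(2+\tau/w)^{2-q}\quad(\tau\ge-w).$$

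Then $\psi\in H$, because $\hat\psi(\omega)=O(|\omega|^{-q-1})$ and $\nu<q+1/2$. Until the end of the proof of Theorem 4, the letters $c,C$ denote positive constants depending only on the choices made so far.

For $0\le s<t$ let

$$F(s,t):=\rho(s)+\rho(t)-2e^{-(t-s)/(10w)}.$$

Call the pair $(s,t)$ *far* if $t-s\ge w$ and $F(s,t)>d_0(t-s)$. Since $1<\rho\le1.1$ and $1\le d_0(w)<\sqrt2$, we have

$$(s,t)\text{ far}\ \Rightarrow\ t-s>4w,\qquad(s,t)\text{ not far}\ \Rightarrow\ t-s\le20w.\tag{4}$$

Define $d^*(s,t):=F(s,t)$ for far pairs and $d^*(s,t):=d_0(t-s)$ otherwise.

For a far pair let $I_s:=[s-w,s+w]$ and $I_t:=[t-w,t+w]$, and define

$$G(\tau):=\rho(\tau)-e^{-|\tau-(s+t)/2|/(5w)},\qquad f_{s,t}:=G\,\psi(\cdot-t)-G\,\psi(\cdot-s).$$

By (4), on $I_s$ and on $I_t$ we have $1-e^{-1/5}\le G\le1.1$ and $|G'|\le0.3/w$, and the derivatives of $G$ up to order three are bounded independently of $(s,t)$. Thus each of the two bumps in $f_{s,t}$ is $\ell$-Lipschitz with values in $[0,1.1]$. Moreover $|f_{s,t}|\le C$, since multiplication by a function with three bounded derivatives is bounded on $H^\nu$. With $v_{s,t}:=\xi(t)-\xi(s)$ we have $(f_{s,t},v_{s,t})=F(s,t)$.

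**Lemma 3.** *There is an equivalent norm $\|\cdot\|$ on $H$ with $|\cdot|\le\|\cdot\|$ and the following properties.*

*(i) $\left\|\frac{x+y}2\right\|^q+c|x-y|^q\le\max\{\|x\|,\|y\|\}^q$ for all $x,y\in H$.*

*(ii) For $0\le s<t$, the vector $v_{s,t}$ is normed by the functional $(f_{s,t},\cdot)$ if $(s,t)$ is far, and by $(v_{s,t}/|v_{s,t}|,\cdot)$ otherwise.*

**Proof:** For $0<\kappa\le0.1$, to be fixed below, and far $(s,t)$ let

$$N_{s,t}(x):=\big(|(f_{s,t},x)|^q+\kappa\operatorname{dist}(x,\mathbb Rv_{s,t})^q\big)^{1/q},$$

where the distance is the Hilbertian one. Let $\|x\|$ be the supremum of $|x|$ and all $N_{s,t}(x)$.

Since $|f_{s,t}|\le C$ and $(f_{s,t},v_{s,t})\ge|v_{s,t}|$, the norms $N_{s,t}$ are equivalent to $|\cdot|$ uniformly in $(s,t)$. Each of them, and also $|\cdot|$, satisfies Clarkson's inequality

$$N\left(\tfrac{x+y}2\right)^q+N\left(\tfrac{x-y}2\right)^q\le\tfrac12\big(N(x)^q+N(y)^q\big).$$

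Taking the supremum gives (i).

The functionals in (ii) have dual norm at most 1 and take the value $d^*(s,t)$ at $v_{s,t}$. Also $|v_{s,t}|\le d^*(s,t)$. It therefore suffices to show that

$$N_{s,t}(v)\le d^*(a,a')\qquad\text{for }v:=v_{a,a'},\ 0\le a<a',\ (s,t)\text{ far}.$$

Suppose first that $a\notin I_s$ or $a'\notin I_t$. Then one of the two bumps vanishes at both $a$ and $a'$. By (3) we get $|(f_{s,t},v)|\le0.9|v|$, and so $N_{s,t}(v)\le|v|\le d^*(a,a')$.

Now let $a\in I_s$ and $a'\in I_t$. Then $a'-a>2w$, so $d^*:=d^*(a,a')\ge\max\{1,F(a,a')\}$. The inequality of the arithmetic and geometric means gives $G(a)+G(a')\le F(a,a')$. Since $1-\psi(\tau)\ge c|\tau|^q$ on $[-w,w]$, it follows that

$$0\le(f_{s,t},v)=G(a)\psi(a-s)+G(a')\psi(a'-t)\le d^*-c\big(|a-s|+|a'-t|\big)^q.$$

On the other hand, $\operatorname{dist}(v,\mathbb Rv_{s,t})\le|v-v_{s,t}|\le|a-s|+|a'-t|$. As $d^*\ge1$,

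$$(d^*)^q-(f_{s,t},v)^q\ge d^*-(f_{s,t},v)\ge c\operatorname{dist}(v,\mathbb Rv_{s,t})^q.$$

This last constant $c$ does not depend on $\kappa$, so we may take $\kappa\le c$. □

**Theorem 4.** *Let $q>2$ and $0<\Lambda<\infty$. There exist a Banach space $X$ of power type $q$ which is isomorphic to $\ell^2$, an accretive operator $A\subseteq X\times X$ which has a zero and satisfies $(R_\Lambda)$, a point $x_0\in D(A)$ and a constant $c>0$ such that, for all step sizes $\gamma_n\in(0,\Lambda]$,*

$$\|u_n\|\ge\frac{c}{\sqrt{1+\gamma_0+\dots+\gamma_n}}\qquad(n\in\mathbb N).$$

**Proof:** We may assume that $q<3$ and, after multiplying $A$ by a scalar, that $\Lambda=1$. Let $0<\theta\le1/2$ be small, in particular so small that $\phi(\tau)\ge\tau/2$ on $[0,2\theta]$. The constants $c,C$ in the verification of accretivity do not depend on $\theta$. Put $h(t):=\theta/t$ and define

$$A_0:=\left\{\left(\xi(t),\ \frac{h(t)}{\phi(\tau)}\big(\xi(t-\tau)-\xi(t)\big)\right):\ t\ge1,\ 0<\tau\le2h(t)\right\}.$$

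*Accretivity of $A_0$.* Take $(\xi(t),u),(\xi(s),u')\in A_0$ with parameters $\tau,\tau'$. There is nothing to prove if $s=t$, so let $r:=t-s>0$. Write $g:=h(s)$ and $h:=h(t)$. Then

$$g-h=\frac{g^2}{\theta}\cdot\frac{rs}{r+s}\ge\frac{g^2}{2\theta}\min\{r,1\}.\tag{5}$$

Suppose that $(s,t)$ is not far. Consider

$$Q(r,\tau):=\Phi(r+\tau)-\Phi(r)-\Phi(\tau)-\phi(r)\phi(\tau).$$

Both $Q$ and $\partial_rQ$ vanish at $r=0$. Furthermore $Q$ is symmetric and $\partial_r^2\partial_\tau^2Q$ is bounded. Hence $|Q(r,\tau)|\le Cr^2\tau^2$. Expanding the inner products gives

$$(u-u',v_{s,t})=(g-h)\phi(r)+\frac{h\,Q(r,-\tau)}{\phi(\tau)}+\frac{g\,Q(r,\tau')}{\phi(\tau')}\ge(g-h)\phi(r)-Cg^2r^2.$$

By (4) we have $r\le20w$, so $\min\{r,1\}\phi(r)\ge cr^2$. In view of (5), the right-hand side is nonnegative for small $\theta$.

Suppose now that $(s,t)$ is far, and let $f:=f_{s,t}$. For $p\ge1$ and $0<\tau\le2h(p)$ we have

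$$\rho(p-\tau)-\rho(p)\ge cp^{1-q}\tau,\qquad1-\psi(\tau)\le C\tau^q\le C(2\theta)^{q-1}p^{1-q}\tau.$$

For small $\theta$ the first quantity is thus at least $1.1$ times the second. Applying this to $p=t$ and to $p=s$, we obtain

$$f(t-\tau)-f(t)\ge e^{-r/(10w)}\big(1-e^{\tau/(5w)}\big),\qquad f(s)-f(s-\tau')\ge e^{-r/(10w)}\big(1-e^{-\tau'/(5w)}\big).$$

Since $\phi(\tau)=\tau+O(\tau^2)$ and $\tau,\tau'\le2g$, this gives

$$(u-u',f)\ge\frac{e^{-r/(10w)}}{5w}\,(g-h-Cg^2).$$

Here $r\ge1$, so by (5) this is again nonnegative for small $\theta$. We fix such a $\theta$. By Lemma 3(ii), $A_0$ is accretive in $(H,\|\cdot\|)$.

*Range condition.* Let $s\ge1$ and $0<\lambda\le1$. By the intermediate value theorem there is a $\tau\in(0,2h(s)]$ with $\phi(\tau)=\lambda h(s+\tau)$. For $t:=s+\tau$ we get

$$\tau\le2\phi(\tau)=2\lambda h(t)\le2h(t).\tag{6}$$

So $\xi(s)\in\xi(t)+\lambda A_0\xi(t)$. The set $D(A_0)$ is closed, since $\xi$ is continuous and $\xi(t)$ has no strong cluster point as $t\to\infty$.

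*Lower bound.* Starting at $x_0:=\xi(1)$ we get $x_n=\xi(s_n)$ with $(s_n)$ increasing. By (6),

$$s_{n+1}^2-s_n^2\le2s_{n+1}(s_{n+1}-s_n)\le4\theta\gamma_n\le2\gamma_n.$$

Since $\phi=d_0d_0'\le d_0$, we conclude that

$$\|u_n\|\ge|u_n|\ge h(s_{n+1})\ge\theta\Big(1+2\sum_{k\le n}\gamma_k\Big)^{-1/2}.$$

*Adjoining a zero.* Let $X:=H\oplus\mathbb R$ with

$$\|(x,a)\|:=\limsup_{t\to\infty}\|x+a\xi(t)\|.$$

This extends the norm of $H$. As $|x+a\xi(t)|^2\to|x|^2+a^2$, it is equivalent to a Hilbertian norm and inherits the inequality of Lemma 3(i). So $X$ has power type $q$.

Put $z:=(0,1)$ and $A:=A_0\cup\{(z,0)\}$, which satisfies $(R_1)$. For $(\xi(s),u')\in A_0$, $\lambda>0$ and any choice of $u(t)\in A_0\xi(t)$ we have

$$\|\xi(s)-\xi(t)\|\le\|\xi(s)-\xi(t)+\lambda(u'-u(t))\|,\qquad\|u(t)\|\le Ch(t)\to0.$$

Letting $t\to\infty$ gives $\|\xi(s)-z\|\le\|\xi(s)-z+\lambda u'\|$. Hence $A$ is accretive. □

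The restriction $q>2$ is necessary. Indeed, accretivity gives

$$r_{n+1}\le\left\|\tfrac12(x_n+x_{n+1})-z\right\|,\tag{7}$$

so that $\sum\gamma_n^2\|u_n\|^2<\infty$ in every space of power type 2.

We next show that an example as in Theorem 4 cannot have a convex domain. The reason is that resolvents of convex combinations provide a point which lies on the way from $z$ to two iterates at once.

**Lemma 5.** *Assume $(C_\Lambda)$ and $\gamma_n\le\Lambda$ for all $n$. For all $0\le l\le m$ there is a point $y_{m,l}\in X$ with*

$$\|y_{m,l}-x_m\|\le K(m,l)\,b,\qquad\|y_{m,l}-x_l\|\le K(m,l)\,b,\qquad\|y_{m,l}-z\|\le(1-K(m,l))\,b.$$

**Proof:** Put $y_{l,l}:=x_l$, and $y_{m,0}:=z$ for $m\ge1$. For these points the inequalities are clear. For $1\le l<m$ let

$$y_{m,l}:=J_{\lambda A}(\alpha y_{m-1,l}+\beta y_{m,l-1}).$$

This is defined, because $\lambda\le\Lambda$ and, inductively, $y_{m-1,l}$ and $y_{m,l-1}$ lie in $D(A)$. By (1), the identity $z=J_{\lambda A}z$ and nonexpansivity,

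$$\begin{aligned}
\|y_{m,l}-x_m\|&\le\alpha\|y_{m-1,l}-x_{m-1}\|+\beta\|y_{m,l-1}-x_m\|,\\
\|y_{m,l}-x_l\|&\le\alpha\|y_{m-1,l}-x_l\|+\beta\|y_{m,l-1}-x_{l-1}\|,\\
\|y_{m,l}-z\|&\le\alpha\|y_{m-1,l}-z\|+\beta\|y_{m,l-1}-z\|.
\end{aligned}$$

The claim follows by induction on $m+l$. □

**Proposition 6.** *Assume $(C_\Lambda)$ and $\gamma_n\le\Lambda$ for all $n$. If $0<\varepsilon\le2$ and $\sigma_n\|u_n\|\ge4\varepsilon b$, then $r_{n+1}\le(1-\delta_X(\varepsilon))\,b$.*

**Proof:** We may assume that $z=0$ and $b=1$. Suppose that $r_{n+1}>1-\delta_X(\varepsilon)$, so that $\|x_k\|>1-\delta_X(\varepsilon)$ for all $k\le n+1$. By (7), $d(k+1,k)<\varepsilon$ for $k\le n$.

Let $S$ be the set of pairs $(m,l)$ with $0\le l\le m\le n+1$ and $K(m,l)\le1/2$. For $(m,l)\in S$ write $K:=K(m,l)$ and $a:=y_{m,l}/(1-K)$. Then $\|a\|\le1$, and for $x\in\{x_m,x_l\}$

$$\|2x-a\|=\|2(x-y_{m,l})+(1-2K)a\|\le1.$$

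Since $x$ is the midpoint of $a$ and $2x-a$, we get $2\|x-a\|<\varepsilon$. Thus $d(m,l)<\varepsilon$.

Let $\varepsilon'<\varepsilon$ be the maximum of the finitely many numbers $d(m,l)$ with $(m,l)\in S$ and $d(k+1,k)$ with $k\le n$. We show by induction on $m+l$ that $d\le4\varepsilon'K$ on $S$. This is trivial for $m=l$. If $m>l$, then $l\ge1$. Let $P$ be $(m-1,l)$ or $(m,l-1)$. If $P\in S$, then $d(P)\le4\varepsilon'K(P)$ by the induction hypothesis. If $P\notin S$, then

$$d(P)\le d(m,l)+\varepsilon'\le2\varepsilon'\le4\varepsilon'K(P).$$

Now (2) completes the induction step.

It follows that $d(n+1,n)\le4\varepsilon'K(n+1,n)$, which also holds if $(n+1,n)\notin S$. By Lemma 1, $\sigma_n\|u_n\|\le4\varepsilon'<4\varepsilon$, a contradiction. □

In the following, $G_j:=\{n:2^j\le\sigma_n^2<2^{j+1}\}$ for $j\in\mathbb Z$.

**Theorem 7.** *Let $A$ be accretive with a zero $z$, let $b\ge\|x_0-z\|$ be positive, and assume $(C_\Lambda)$ and $\gamma_n\le\Lambda\le\infty$ for all $n$. Then*

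$$\sum_{n=0}^\infty\frac{\gamma_n^2}{\sigma_n^2}\,\delta_X\!\left(\frac{\sigma_n\|u_n\|}{6b}\right)\le4.$$

*In particular, $\sum\gamma_n^2\sigma_n^{q-2}\|u_n\|^q<\infty$ if $X$ has power type $q$. If $X$ is uniformly convex and $\sigma_n\to\infty$, then $\sigma_n\|u_n\|\to0$.*

**Proof:** For $k\le n$ let $\sigma_{k,n}^2:=\gamma_k^2+\dots+\gamma_n^2$. Apply Proposition 6 to the sequence starting at $x_k$, with $r_k$ in place of $b$ and $\varepsilon:=\sigma_{k,n}\|u_n\|/(4r_k)$. By Proposition 2, $\varepsilon\le1/2$. Using the monotonicity of $\delta_X(\varepsilon)/\varepsilon$, we get

$$r_k-r_{n+1}\ge r_k\,\delta_X(\varepsilon)\ge b\,\delta_X\!\left(\frac{\sigma_{k,n}\|u_n\|}{4b}\right).\tag{8}$$

The outer inequality is trivial if $u_n=0$, which covers the case $r_k=0$.

Let $n_1<n_2<\dots$ be taken from distinct sets $G_j$ whose indices $j$ all have the same parity, and put $n_0:=-1$. Then $\sigma_{n_{i-1}+1,n_i}^2\ge\sigma_{n_i}^2/2$. We add the inequalities (8) for these blocks, use $4\sqrt2<6$, and treat both parities. This gives

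$$\sum_{j:\,G_j\ne\emptyset}\ \sup_{n\in G_j}\delta_X\!\left(\frac{\sigma_n\|u_n\|}{6b}\right)\le2.$$

The first claim follows because $\sum_{n\in G_j}\gamma_n^2/\sigma_n^2\le2$. The last claim follows because the terms of this series tend to 0. □

So the operator of Theorem 4 has no accretive extension satisfying $(C_\Lambda)$, neither in $X$ nor in any uniformly convex space containing $X$.

In the classical spaces the range condition can be dispensed with. We need a local form of Proposition 2.

**Lemma 8.** *Let $\gamma_i\ge\gamma>0$ for all $i$, and let $k\ge0$, $n\ge1$ and $B,w_i\ge0$. Suppose that*

$$\|x_m-x_l\|\le B+\sum_{l\le i<m}w_i\qquad(k\le l\le m\le k+2n).$$

*Then*

$$\gamma\sqrt n\,\|u_{k+2n-1}\|\le B+\Big(2\sum_{k\le i<k+2n}w_i^2\Big)^{1/2}.$$

**Proof:** We may assume that $k=0$. Put $W:=\sum_{i<2n}w_i$, and let $l$ be the least maximizer of $\sum_{i<l}w_i-lW/n$ over $0\le l\le2n$. This expression vanishes at $l=0$ and is nonpositive for $l\ge n$, so $l<n$. By maximality, for $l\le m\le2n$,

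$$\|x_m-x_l\|\le B+(m-l)\frac Wn\le B+\frac{W}{n\gamma}\sum_{l\le i<m}\gamma_i.$$

Proposition 2, applied to the sequence starting at $x_l$, yields

$$\|u_{2n-1}\|\le\frac{W}{n\gamma}+\frac{B}{\gamma\sqrt n}.$$

Finally, $W^2\le2n\sum_{i<2n}w_i^2$. □

Recall that $X$ is *2-uniformly smooth* if and only if $J$ is single valued and, for some $\beta_X>0$,

$$\|x+v\|^2\le\|x\|^2+2\langle v,Jx\rangle+\beta_X\|v\|^2\qquad(x,v\in X)$$

(see [20]).

**Theorem 9.** *Let $A$ be accretive with a zero $z$, let $b\ge\|x_0-z\|$ be positive, and let $(x_n)$ satisfy $(*)$ with $\gamma_n\ge\gamma>0$. No range condition is assumed.*

*(i) If $X$ is an $L^q$-space with $2\le q<\infty$, then*

$$\sum_{n=0}^\infty(n+1)^{q/2-1}\|u_n\|^q\le(6b/\gamma)^q.$$

*(ii) If $X$ is uniformly convex and 2-uniformly smooth, then $\sqrt n\,\|u_n\|\to0$.*

**Proof:** We may assume that $z=0$. Then $\langle x_i-x_{i+1},Jx_{i+1}\rangle\ge0$ for all $i$.

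(i) We use the Mazur map $Ms:=|s|^{q/2}\operatorname{sgn}s$ ([15]). For real $s,t$,

$$|s-t|^q\le2^{q-2}(Ms-Mt)^2,\qquad|s|^q-|t|^q-q|t|^{q-2}t(s-t)\ge\tfrac12(Ms-Mt)^2.$$

The first inequality is elementary. In the second, if $s,t\ge0$, the left-hand side minus $(Ms-Mt)^2$ equals

$$2t^{q/2}\left(s^{q/2}-t^{q/2}-\tfrac q2t^{q/2-1}(s-t)\right),$$

which is nonnegative by convexity. The case $s,t\le0$ is symmetric. If $st<0$, the left-hand side is at least $|s|^q+|t|^q$, which suffices.

Put $\Delta_i:=\|Mx_i-Mx_{i+1}\|_{L^2}$ and $\vartheta:=2/q$. Integrating the two inequalities, we get

$$\|x_m-x_l\|\le2^{1-\vartheta}\Big(\sum_{l\le i<m}\Delta_i\Big)^\vartheta,\qquad\Delta_i^2\le2(r_i^q-r_{i+1}^q).$$

Fix $k\ge0$ and $n\ge1$, and let $E:=\big(2\sum_{k\le i<k+2n}\Delta_i^2\big)^{1/2}$. If $E>0$, concavity gives $s^\vartheta\le(1-\vartheta)E^\vartheta+\vartheta E^{\vartheta-1}s$ for $s\ge0$. So Lemma 8 applies with

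$$B=2^{1-\vartheta}(1-\vartheta)E^\vartheta,\qquad w_i=2^{1-\vartheta}\vartheta E^{\vartheta-1}\Delta_i.$$

It gives $\gamma\sqrt n\,\|u_{k+2n-1}\|\le2^{1-\vartheta}E^\vartheta$, which is also true if $E=0$. Hence

$$\left(\tfrac\gamma2\sqrt n\,\|u_{k+2n-1}\|\right)^q\le r_k^q-r_{k+2n}^q.$$

Take $n=2^i$ and $k=2^{i+1}-2$, and put $N_i:=2^{i+2}-3$. Summation over $i\ge0$ yields

$$\sum_{i\ge0}2^{iq/2}\|u_{N_i}\|^q\le(2b/\gamma)^q.$$

Now $\sum_{N_i\le m<N_{i+1}}(m+1)^{q/2-1}\le2^{(i+3)q/2}$, the sequence $(\|u_m\|)$ is nonincreasing, and $\|u_0\|\le2b/\gamma$. So the series in (i) is at most $(1+8^{q/2})(2b/\gamma)^q\le(6b/\gamma)^q$.

(ii) For all $x,y,v\in X$,

$$\|y\|^2+2\langle x+v-y,Jy\rangle\le\|x+v\|^2\le\|x\|^2+2\langle v,Jx\rangle+\beta_X\|v\|^2.$$

Taking $x=x_i$, $y=x_{i+1}$ and optimizing over $v$, we obtain

$$\|Jx_i-Jx_{i+1}\|^2\le\beta_X(r_i^2-r_{i+1}^2).$$

Next we claim that, for $\|x\|,\|y\|\le b$ and $0<\varepsilon\le2$,

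$$\|x-y\|\le\varepsilon b+\frac{3}{\delta_X(\varepsilon)}\|Jx-Jy\|.\tag{9}$$

We may assume that $\|x\|\le\|y\|=:r$ and $\|x-y\|>\varepsilon b$. Put $\Delta:=\|Jx-Jy\|$, so that $\Delta\ge r-\|x\|$. Uniform convexity gives $\langle x,Jy\rangle\le r^2(1-2\delta_X(\varepsilon))$, while $\|x\|^2\ge r^2-2r\Delta$. Hence

$$r\Delta\ge\langle x,Jx-Jy\rangle\ge2r^2\delta_X(\varepsilon)-2r\Delta.$$

Since $\|x-y\|\le2r$, this proves (9).

By (9) and Lemma 8 with $k=n$,

$$\gamma\sqrt n\,\|u_{3n-1}\|\le\varepsilon b+\frac{3\sqrt{2\beta_X}}{\delta_X(\varepsilon)}\,(r_n^2-r_{3n}^2)^{1/2}.$$

The last term tends to 0, $\varepsilon$ is arbitrary, and $(\|u_n\|)$ is nonincreasing. The claim follows. □

The summability in Theorems 7 and 9(i) cannot be improved, even for linear operators.

**Proposition 10.** *Let $2\le q<\infty$, let $(\gamma_n)\subset(0,\infty)$, and let $(a_n)$ be nonnegative and nonincreasing with $\sum\gamma_n^2\sigma_n^{q-2}a_n^q<\infty$. Then there are a densely defined linear m-accretive operator on $L^q(\mathbb Z\times\mathbb T)$ and a starting point such that $\|u_n\|\ge a_n$ for all $n$.*

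**Proof:** Normalize the measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$ so that $\|\cos\|_q=1$. Let $(Af)(j,s):=2^{-j/2}\partial_sf(j,s)$ on its natural domain. Then $-A$ generates a strongly continuous group of isometries, so $A$ is densely defined and m-accretive.

Let $\bar a_j:=\max_{n\in G_j}a_n$, with $\bar a_j:=0$ if $G_j$ is empty, and put $x_0(j,s):=e\,2^{j/2}\bar a_j\cos s$. To see that $x_0\in L^q$, define $a(t):=a_n$ for $\sigma_{n-1}^2<t\le\sigma_n^2$, where $\sigma_{-1}:=0$. If $G_j\ne\emptyset$, then $a\ge\bar a_j$ on $(2^{j-1},2^j]$. Hence

$$\sum_j2^{jq/2}\bar a_j^q\le2^{q/2}\int a(t)^qt^{q/2-1}\,dt\le2^{q/2}\sum_n\gamma_n^2\sigma_n^{q-2}a_n^q<\infty.$$

For $n\in G_j$, the $j$-th component of $u_n=Ax_{n+1}$ is a translate of the cosine with amplitude

$$e\,\bar a_j\prod_{i\le n}(1+2^{-j}\gamma_i^2)^{-1/2}\ge e\,\bar a_j\exp(-2^{-j-1}\sigma_n^2)\ge a_n.$$

□

We can now answer the question of the introduction. Take $\gamma_n=1$. Say that a positive nonincreasing sequence $(a_n)$ *occurs* in a class of accretive operators with a zero if some PPA sequence of some operator in the class satisfies $\|u_n\|\ge a_n$ for all $n$.

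**Corollary 11.** *Let $2<q<\infty$.*

*(i) Among operators satisfying $(R_1)$ in spaces of power type $q$, the sequence $(a_n)$ occurs if and only if $a_n=O(n^{-1/2})$.*

*(ii) If in addition $\overline{D(A)}$ is required to be convex, it occurs if and only if $\sum n^{q/2-1}a_n^q<\infty$.*

*(iii) In $L^q$-spaces the criterion is the one in (ii), whether one requires m-accretivity or no range condition at all.*

**Proof:** Necessity follows from Proposition 2, Theorem 7 and Theorem 9(i), respectively. Sufficiency in (ii) and (iii) is Proposition 10. For (i), use Theorem 4 and replace $A$ by $x\mapsto tA(x/t)$ and $x_0$ by $tx_0$, with $t$ large. □

**Remark 12.** In Theorem 4 the number $\Lambda$ is arbitrary but finite. The hypothesis of [11] is that $D(A)\subseteq R(I+\lambda A)$ for *all* $\lambda>0$, with a possibly nonconvex domain. For $\gamma_n\ge\gamma>0$, Theorem 9 covers this hypothesis in $L^q$, $2\le q<\infty$, and in uniformly convex, 2-uniformly smooth spaces. We do not know whether it implies $\|u_n\|=o(n^{-1/2})$ in every uniformly convex space. The construction in Theorem 4 does not decide this: by (7), in a uniformly convex space a resolvent step of length bounded below must reduce the distance to $z$ by a definite amount, so resolvents with very large $\lambda$ cannot stay on our curve.
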